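\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the flatness-based exponential turnpike theorem for linear-quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

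\begin{abstract}
Fliess, Lobry and Tr\'elat proved an exponential turnpike theorem for finite-dimensional linear-quadratic problems with semidefinite weights. It assumes that the system is controllable, that the Euler-Lagrange operator of a flat output is hyperbolic, and that the boundary conditions are admissible. Their proof reduces this operator to Smith normal form, builds a first-order realization, and inverts a perturbed boundary operator. We prove the same theorem without these three constructions. Cramer's rule places every minimizer in a finite-dimensional space of exponential polynomials. One triangle inequality on that space then gives the estimate, uniqueness and, by counting dimensions, existence. The inequality can also be applied to the cost instead of the boundary conditions. For controllable systems, this gives a necessary and sufficient condition, free of transversality relations, for all minimizers to satisfy a turnpike estimate that is linear in the endpoint data. This second result does not assert that minimizers exist.
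\end{abstract}

\section{Introduction}

\subsection{Main objective}
An optimal control problem on a long interval $[0,T]$ has an exponential turnpike when its solution stays within $C(e^{-\mu t}+e^{-\mu(T-t)})$ of a steady state, with $C,\mu>0$ independent of $T$. Fliess, Lobry and Tr\'elat \cite[Theorem 5.1]{FLT} established this property for controllable linear-quadratic problems with semidefinite weights and affine constraints on both endpoints. They express the problem through a flat output $y$, whose Euler-Lagrange equation is a constant-coefficient system $\cE(D)y=0$, with $D=\mathrm{d}/\mathrm{d}t$. They assume that $\det\cE$ has no root on the imaginary axis (hyperbolicity) and that the boundary conditions determine the decaying modes at each end (admissibility). For large $T$, they obtain a unique minimizer and the turnpike estimate.

Our objective is a simpler proof of that theorem, with the same assumptions and the full conclusion. It rests on two observations.
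\begin{itemize}
\item \emph{The system need not be decoupled.} By Cramer's rule, each component of $y$ solves the scalar equation $(\det\cE)(D)y_i=0$. This consequence is all we need. It replaces the Smith form, its invariant factors and the realization built from them, and it also shows that $L^2$ minimizers are smooth.
\item \emph{The two-point problem need not be solved.} An a priori inequality bounds a solution by any seminorm of its endpoint values that detects the decaying modes. For the seminorm defined by admissible boundary conditions, the inequality is the turnpike estimate. It also says that a square linear system is injective, which gives existence and uniqueness.
\end{itemize}
We keep from \cite{FLT} the flat parametrization and the transversality conditions, since the assumptions are stated in those terms. We also keep the splitting of a solution into a left and a right boundary layer. Thus the underlying mechanism is the same, and the simplification lies in the tools and steps needed to reach it. No result of \cite{FLT} is used in the proofs.

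The free choice of the seminorm has a further use. In \cite[Remarks 5.3 and 5.4]{FLT}, admissibility in the classical case is explained by reference to the Hamiltonian shooting argument. Taking the cost itself as the seminorm, we prove the estimate and uniqueness without checking admissibility at all (Theorem~\ref{costth}).

\subsection{Bibliographical comments}
We list the works closest to the argument and what we take from them.

\paragraph{Turnpike theory.}
The description of a long-horizon optimum by two transients goes back to Wilde and Kokotovi\'c \cite{WK}; see \cite{AK,TZ15} for nonlinear extensions. For positive definite weights and prescribed endpoints, Tr\'elat and Zuazua \cite[Section 2.3]{TZ25} give a short proof based on the maximum principle and on the invariant subspaces of the Hamiltonian matrix. It ends by absorbing the tail of each layer at the opposite endpoint. Lemma~\ref{twopoint} is that absorption, written for an arbitrary seminorm, and it plays the role of \cite[Theorem 4.2]{FLT}. In the generality considered here, the proof in \cite{FLT} is the only earlier one we know.

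\paragraph{Flatness and polynomial methods.}
Flatness of controllable linear systems comes from \cite{Brunovsky,Fliess,FLMR}. Stationary trajectories of quadratic functionals are studied by polynomial methods in the behavioral theory, see \cite{WV}. The idea of reading the turnpike on the flat Euler-Lagrange equation belongs to \cite{FLT}. Multiplication by the adjugate matrix is the classical elimination method for constant-coefficient systems.

\paragraph{Energy estimates and unobserved modes.}
Energy estimates are a standard route to turnpike results, see \cite{PZ}. The comparison trajectory of Section~\ref{costsec} is the usual one. Pighin and Sakamoto \cite[Lemma 2.3 and Proposition 4]{PS} combine it with hyperbolicity, for a positive definite control weight and prescribed endpoints; theirs is the closest precedent of Theorem~\ref{costth} and Corollary~\ref{cor}. Other necessary or sufficient conditions for linear-quadratic turnpikes are given in \cite{GG,GL}. The link between imaginary roots and harmonic modes of zero cost is noted in \cite[Lemma 3.8]{FLT}.

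\subsection{Structure of the article}
Section~\ref{exsec} shows the argument on a scalar system. Section~\ref{flatsec} sets up the problem and characterizes its minimizers. Section~\ref{hypsec} proves the a priori inequality. Section~\ref{proofsec} completes the proof of the theorem of \cite{FLT}. Section~\ref{costsec} is a complement and is not needed for that proof.

\section{A motivating example: a scalar system}
\label{exsec}

Take $\dot x=-x+u$ with cost $\frac12\int_0^T u^2\,\mathrm{d}t$. A flat output is $y=x$, and the Euler-Lagrange equation is $\ddot y=y$. Its solutions give
$$
x(t)=c_1e^{-t}+c_2e^{t-T},\qquad u(t)=2c_2e^{t-T}.
$$
Suppose that $x(0)=\gamma$ and that $x(T)$ is free, so that the transversality condition is $u(T)=0$. Every solution satisfies
$$
|c_1|+|c_2|\leq |x(0)|+|u(T)|.
$$
Hence the linear map $(c_1,c_2)\mapsto(x(0),u(T))$ is injective, and therefore bijective. The same inequality bounds the amplitudes by $|\gamma|$, which gives the turnpike estimate. The general proof follows this pattern.

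Suppose instead that $x(T)=\gamma\neq0$ and that $x(0)$ is free. The minimizer is $u=0$, $x(t)=\gamma e^{T-t}$, and there is no turnpike. Here the left layer $e^{-t}$ costs nothing, and no constraint acts at the left end. Theorem~\ref{costth} identifies the general form of this obstruction.

\section{Flat reduction of the problem}
\label{flatsec}

\subsection{The problem in flat variables}
Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and let $Q$ and $R$ be symmetric positive semidefinite. Let $M_0,M_1\in\R^{k\times n}$ be such that $(M_0\ M_1)$ has rank $k$, and let $\gamma\in\R^k$. A \emph{trajectory} is a pair $(x,u)\in H^1(0,T;\R^n)\times L^2(0,T;\R^m)$ with $\dot x=Ax+Bu$. The problem is to minimize, over trajectories,
\begin{equation}
\label{prob}
J_T=\frac12\int_0^T\big(x^\top Qx+u^\top Ru\big)\,\mathrm{d}t
\quad\text{subject to}\quad M_0x(0)+M_1x(T)=\gamma .
\end{equation}
From now on we assume:
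\begin{itemize}
\item[(H1)] the pair $(A,B)$ is controllable.
\end{itemize}
The following classical fact \cite{Brunovsky,Fliess} is needed to state the theorem. There are real polynomial matrices $\cX,\cU,\cF$ such that, on every open interval,
$$
y\longmapsto (x,u)=\big(\cX(D)y,\ \cU(D)y\big)
$$
is a bijection from $\R^m$-valued distributions onto the distribution solutions of $\dot x=Ax+Bu$, with inverse $y=\cF(D)(x,u)$. We fix any such parametrization and identify a trajectory with its \emph{flat output} $y$. Set
$$
\cP(D)=\begin{pmatrix}Q^{1/2}\cX(D)\\ R^{1/2}\cU(D)\end{pmatrix},
\qquad
\cE(D)=\cP(-D)^\top\cP(D),
\qquad
p=\det\cE .
$$
Then $J_T=\frac12\|\cP(D)y\|_{L^2(0,T)}^2$, and $\cE(D)$ is the reduced Euler-Lagrange operator of \cite{FLT}. The hyperbolicity assumption is:
\begin{itemize}
\item[(H2)] $p(i\omega)\neq0$ for every $\omega\in\R$.
\end{itemize}
Under (H2), let $\mu_*>0$ be the least value of $|\Rea\lambda|$ over the roots $\lambda$ of $p$, with $\mu_*=+\infty$ if $p$ is constant.

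\subsection{Solutions of the Euler-Lagrange equation}
Let $\cS$ be the space of smooth solutions $y:\R\to\R^m$ of $\cE(D)y=0$. It is invariant under the translations $\tau_sy=y(s+\cdot)$. An \emph{exponential polynomial} is a finite sum of terms $\xi\,t^\ell e^{\lambda t}$ with $\xi\in\mathbb{C}^m$. Let $\cS^s$ (resp.\ $\cS^u$) be the space of exponential polynomials in $\cS$ whose exponents $\lambda$ all have negative (resp.\ positive) real part.

\begin{lemma}
\label{cramer}
Assume {\rm (H2)}. The space $\cS$ is finite-dimensional, it consists of exponential polynomials whose exponents are roots of $p$, and $\cS=\cS^s\oplus\cS^u$. Every distribution solution of $\cE(D)y=0$ on an open interval is the restriction of a unique element of $\cS$.
\end{lemma}

\begin{proof}
Applying the adjugate of $\cE(D)$ to $\cE(D)y=0$ gives $p(D)y_i=0$ for each $i$. Since $p\neq0$, the distribution solutions of this scalar equation are the classical ones. They are combinations of the finitely many functions $t^\ell e^{\lambda t}$ with $p(\lambda)=0$ and $\ell<\deg p$. Thus $y$ extends uniquely to $\R$ as an exponential polynomial, and the extension solves $\cE(D)y=0$ by analyticity. Finally, $\cE(D)$ does not mix different exponents, so it annihilates separately the part of $y$ with $\Rea\lambda<0$ and the part with $\Rea\lambda>0$. Both parts are real, and by (H2) their sum is $y$.
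\end{proof}

\subsection{Boundary conditions and admissibility}
For smooth $y$ and $h$, integration by parts gives
\begin{equation}
\label{green}
\int_0^T\langle\cP(D)y,\cP(D)h\rangle\,\mathrm{d}t
=\int_0^T\langle\cE(D)y,h\rangle\,\mathrm{d}t+\beta(\tau_Ty,\tau_Th)-\beta(y,h),
\end{equation}
where $\beta(y,h)$ is a fixed bilinear form in finitely many derivatives at $0$ of $\cP(D)y$ and of $h$. Its expression is not needed. Put
$$
\Gamma(a,b)=M_0\,\big(\cX(D)a\big)(0)+M_1\,\big(\cX(D)b\big)(0).
$$
With $(a,b)=(y,\tau_Ty)$, the endpoint constraint and the transversality conditions are
\begin{equation}
\label{bc}
\begin{cases}
\Gamma(a,b)=\gamma,\\
\beta(a,h_0)=\beta(b,h_1)\quad\text{for all smooth $h_0,h_1$ with }\Gamma(h_0,h_1)=0 .
\end{cases}
\end{equation}

\begin{proposition}
\label{optimal}
Assume {\rm (H1)} and {\rm (H2)}. A trajectory is optimal for \eqref{prob} if and only if its flat output is the restriction of some $y\in\cS$ such that $(y,\tau_Ty)$ satisfies \eqref{bc}.
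\end{proposition}

\begin{proof}
Call \emph{variation} a trajectory with $M_0x(0)+M_1x(T)=0$. Expanding the square in $J_T$, we see that a trajectory $y$ satisfying the constraint is optimal if and only if
\begin{equation}
\label{orth}
\int_0^T\langle\cP(D)y,\cP(D)h\rangle\,\mathrm{d}t=0\qquad\text{for every variation }h .
\end{equation}
It suffices to test smooth variations. Indeed, smooth trajectories are dense among trajectories (keep $x(0)$ and approximate $u$), and a dense subspace meets any closed subspace of finite codimension in a dense subset of the latter.

Taking $h$ compactly supported in $(0,T)$ in \eqref{orth} gives $\cE(D)y=0$ in the sense of distributions, so $y\in\cS$ by Lemma~\ref{cramer}. For $y\in\cS$, identity \eqref{green} shows that \eqref{orth} is equivalent to the second line of \eqref{bc}, because finitely many derivatives of $h$ at $0$ and at $T$ can be prescribed independently.
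\end{proof}

\begin{definition}
\label{adm}
Assume (H2) and let $N=\dim\cS$. The boundary conditions are \emph{admissible} if the system \eqref{bc}, for $(a,b)\in\cS\times\cS$, can be written as
$$
\cC(a,b)=\eta,
$$
where $\eta\in\R^N$ and $\cC:\cS\times\cS\to\R^N$ is a linear map whose restriction to $\cS^s\times\cS^u$ is an isomorphism.
\end{definition}

\begin{remark}
This is assumption (H3) of \cite{FLT}, written without coordinates. There, the elements of $\cS$ are represented as $y=\mathbb{L}Z$ with $\dot Z=\mathbb{A}Z$ in $\R^N$, and \eqref{bc} is written as $\mathbb{C}_0Z(0)+\mathbb{C}_1Z(T)=\eta$ with square matrices. The assumption is that $(a,b)\mapsto\mathbb{C}_0a+\mathbb{C}_1b$ is an isomorphism on the product of the stable and unstable subspaces of $\mathbb{A}$. The isomorphism $Z(0)\mapsto y$ from $\R^N$ to $\cS$ carries $\mathbb{A}$ to $D$. It therefore carries $Z(T)$ to $\tau_Ty$, and those two subspaces to $\cS^s$ and $\cS^u$.

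In both formulations, the reduction to exactly $N$ equations is part of the assumption. It can fail when $R$ is singular, as in \cite[Remark 2.3]{FLT}.
\end{remark}

\section{A two-point a priori inequality}
\label{hypsec}

The next lemma contains the only estimate of the proof.

\begin{lemma}
\label{twopoint}
Assume {\rm (H2)} and let $0<\mu<\mu_*$. Let $\rho$ be a seminorm on $\cS\times\cS$ whose restriction to $\cS^s\times\cS^u$ is a norm. There are positive constants $T_0,C_0,C_1,\dots$ such that, for all $T\geq T_0$, $y\in\cS$ and $j\geq0$,
\begin{equation}
\label{apriori}
|y^{(j)}(t)|\leq C_j\,\rho(y,\tau_Ty)\,\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\qquad\forall t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
There are constants $c_j>0$ such that, for all $(a,b)\in\cS^s\times\cS^u$ and $t\geq0$,
\begin{equation}
\label{decay}
|a^{(j)}(t)|+|b^{(j)}(-t)|+\rho(\tau_{-t}b,\tau_ta)\leq c_j\,e^{-\mu t}\rho(a,b).
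\end{equation}
Indeed, for a fixed pair $(a,b)$ the left side is $\mathrm{O}(e^{-\mu t})$, since so are the coefficients of the exponential polynomials $\tau_ta$ and $\tau_{-t}b$. A general pair is expanded in a basis of the finite-dimensional space $\cS^s\times\cS^u$, and its coordinates are bounded by a multiple of the norm $\rho(a,b)$.

Choose $T_0$ with $c_0e^{-\mu T_0}\leq\frac12$. By Lemma~\ref{cramer}, we may write $y=a+\tau_{-T}b$ with $(a,b)\in\cS^s\times\cS^u$. Then
$$
(y,\tau_Ty)=(a,b)+(\tau_{-T}b,\tau_Ta),
$$
so the triangle inequality and \eqref{decay} give $\rho(y,\tau_Ty)\geq\frac12\rho(a,b)$. Since $y^{(j)}(t)=a^{(j)}(t)+b^{(j)}(t-T)$, inequality \eqref{decay} yields \eqref{apriori} with $C_j=2c_j$.
\end{proof}

\section{The exponential turnpike theorem}

\subsection{Admissible boundary conditions}
\label{proofsec}

We can now prove \cite[Theorem 5.1]{FLT}.

\begin{theorem}
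\label{mainth}
Assume {\rm (H1)}, {\rm (H2)} and
\begin{itemize}
\item[{\rm (H3)}] the boundary conditions are admissible (Definition~\ref{adm}).
\end{itemize}
Let $0<\mu<\mu_*$. There are $T_0,C>0$ such that, for each $T\geq T_0$, problem \eqref{prob} has exactly one optimal pair $(x^T,u^T)$, and
$$
|x^T(t)|+|u^T(t)|\leq C\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\qquad\forall t\in[0,T].
$$
The flat output and each of its derivatives satisfy the same bound, with $C$ depending on the order of the derivative.
\end{theorem}

\begin{proof}
By (H3), Lemma~\ref{twopoint} applies to $\rho=|\cC(\cdot,\cdot)|$. For $T\geq T_0$, inequality \eqref{apriori} shows that the linear map
$$
\cS\longrightarrow\R^N,\qquad y\longmapsto\cC(y,\tau_Ty),
$$
is injective. As $\dim\cS=N$, it is bijective. By Proposition~\ref{optimal}, the optimal trajectories are exactly the preimages of $\eta$, so there is exactly one. It satisfies \eqref{apriori} with $\rho(y,\tau_Ty)=|\eta|$, which does not depend on $T$. The bound on $x^T=\cX(D)y$ and $u^T=\cU(D)y$ follows.
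\end{proof}

\begin{remark}
Affine terms in the running cost are covered as well. After centering at a static minimizer, the Lagrange multiplier rule puts the linear part of the running cost in the form $\langle q,Ax+Bu\rangle$ for some $q\in\R^n$. Its integral is $\langle q,x(T)-x(0)\rangle$. Compactly supported variations do not see this term, which only makes the second line of \eqref{bc} inhomogeneous. If the resulting conditions are admissible, the proof is unchanged.
\end{remark}

\subsection{The cost as a seminorm}
\label{costsec}

Call $y$ \emph{cost-free} if $\cP(D)y=0$, that is, if $Qx=0$ and $Ru=0$. Consider the following condition, which involves no transversality relation.
\begin{itemize}
\item[(H3$'$)] If $a\in\cS^s$ and $b\in\cS^u$ are cost-free and $\Gamma(a,b)=0$, then $a=b=0$.
\end{itemize}
Under (H2), it follows from (H3). Indeed, for such a pair, $\beta(a,\cdot)$ and $\beta(b,\cdot)$ vanish. The pair thus solves the homogeneous version of \eqref{bc}, which means that $\cC(a,b)=0$.

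\begin{theorem}
\label{costth}
Assume {\rm (H1)}. The following are equivalent.
\begin{itemize}
\item[{\rm (i)}] Conditions {\rm (H2)} and {\rm (H3$'$)} hold.
\item[{\rm (ii)}] There are $T_0,C,\mu>0$ such that, for all $T\geq T_0$ and $\gamma\in\R^k$, every optimal pair of \eqref{prob} satisfies
\begin{equation}
\label{uniform}
|x(t)|+|u(t)|\leq C\,|\gamma|\,\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\qquad\forall t\in[0,T].
\end{equation}
\end{itemize}
When they hold, problem \eqref{prob} has at most one optimal pair for $T\geq T_0$.
\end{theorem}

\begin{proof}
Assume (i). By analyticity and (H3$'$), the seminorm
$$
\rho(a,b)=\|\cP(D)a\|_{L^2(0,1)}+\|\cP(D)b\|_{L^2(-1,0)}+|\Gamma(a,b)|
$$
is a norm on $\cS^s\times\cS^u$. Let $T\geq2$, and choose $x_0,x_1$ with $M_0x_0+M_1x_1=\gamma$. Steer $x_0$ to $0$ on $[0,1]$, rest at $0$, and steer $0$ to $x_1$ on $[T-1,T]$. All these choices can be made linearly in $\gamma$, so the cost is at most $\frac12K^2|\gamma|^2$ with $K$ independent of $T$ and $\gamma$. An optimal $y$ lies in $\cS$ by Proposition~\ref{optimal}, and
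$$
\rho(y,\tau_Ty)\leq2\|\cP(D)y\|_{L^2(0,T)}+|\gamma|\leq(2K+1)|\gamma| .
$$
Lemma~\ref{twopoint} gives (ii). By \eqref{orth}, the difference of two optimal pairs is optimal for $\gamma=0$, so it vanishes by \eqref{uniform}.

Conversely, assume (ii). Note that a cost-free trajectory on $[0,T]$ is optimal for its own endpoint value $\gamma_T=M_0x(0)+M_1x(T)$.

Suppose that $p(i\omega)=0$. Since $\cE(i\omega)=\overline{\cP(i\omega)}^{\top}\cP(i\omega)$, there is $\xi\neq0$ with $\cP(i\omega)\xi=0$. Replacing $\xi$ by $i\xi$ if necessary, we obtain a nonzero, periodic, cost-free flat output $y=\Rea(\xi e^{i\omega t})$. Its endpoint value $\gamma_T$ is bounded in $T$. Letting $T\to\infty$ in \eqref{uniform} shows that the periodic pair $(x,u)$ is $\mathrm{O}(e^{-\mu t})$, hence zero. Then $y=\cF(D)(x,u)=0$, a contradiction. This proves (H2).

Finally, let $a\in\cS^s$ and $b\in\cS^u$ be cost-free with $\Gamma(a,b)=0$. Then $a+\tau_{-T}b$ is cost-free, and its endpoint value $\gamma_T=\Gamma(\tau_{-T}b,\tau_Ta)$ tends to $0$. Apply \eqref{uniform} at the times $t$ and $T-t$, with $t\geq0$ fixed, and let $T\to\infty$. The state and control of $a$ vanish on $[0,\infty)$, and those of $b$ vanish on $(-\infty,0]$. Applying $\cF(D)$ and using analyticity, we get $a=b=0$.
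\end{proof}

\begin{corollary}
\label{cor}
Assume {\rm (H1)}. Statement {\rm (ii)} of Theorem~\ref{costth} holds in each of the following cases.
\begin{itemize}
\item[{\rm (a)}] $Q$ and $R$ are positive definite. In this case an optimal pair exists for every $T>0$ and every $\gamma$.
\item[{\rm (b)}] Condition {\rm (H2)} holds and both endpoints are prescribed, that is, $k=2n$. The weights may be singular, and existence is not asserted.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), the only cost-free flat output is $0$. This gives (H3$'$). It also gives (H2), since we saw above that an imaginary root produces a nonzero cost-free flat output. Moreover, $J_T^{1/2}$ is a Hilbert norm on trajectories, equivalent to that of $H^1\times L^2$. It attains its minimum on the closed affine subspace defined by the constraint, which is nonempty by (H1).

In case (b), let $a\in\cS^s$ and $b\in\cS^u$ be cost-free with $\Gamma(a,b)=0$. Their states vanish at $t=0$. Replace the state and control of $a$ by zero for $t<0$. The state remains continuous, so we obtain a cost-free solution of $\dot x=Ax+Bu$ on $\R$. Its flat output solves $\cE(D)y=0$, and is analytic by Lemma~\ref{cramer}. It vanishes for $t<0$ and equals $a$ for $t>0$, so $a=0$. The same argument gives $b=0$, and (H3$'$) holds.
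\end{proof}

\section{Conclusion and perspectives}

Under controllability, hyperbolicity and admissibility, the theorem of Fliess, Lobry and Tr\'elat follows from the first variation, Cramer's rule, one triangle inequality and a dimension count. The Smith form plays no role, because the proof never needs the value of $N$ or the multiplicities of the modes.

The same inequality separates the two functions of admissibility. For a controllable, hyperbolic problem, the estimate and uniqueness require only (H3$'$), a condition on trajectories of zero cost. The count of $N$ equations is needed only for existence. This answers in part the question, raised in the conclusion of \cite{FLT}, of finding an intrinsic form of the assumptions. We have not determined for which $\gamma$ a minimizer exists when $R$ is singular and (H3) fails. It would also be of interest to extend \eqref{uniform}, away from the endpoints, to the impulsive minimizers expected in that case.

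\end{document}
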